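# ON AVERAGING OF CONTROLLED STOCHASTIC DIFFERENTIAL EQUATIONS WITH NONERGODIC FAST DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a singularly perturbed controlled stochastic differential equation (CSDE) whose fast subsystem satisfies a moment bound uniform in time and has Lipschitz, possibly degenerate, coefficients independent of the slow state. The slow coefficients are bounded, continuous, and Lipschitz in the slow state. The fast state may also jump at rates of order one that depend on the slow state. No ergodicity or controllability is assumed. We prove that the optimal values converge for every choice of the slow data, locally uniformly in the initial state, if and only if the limit occupational measures sets (LOMS) of the fast subsystem exist locally uniformly. These sets may depend on the initial state. Under this condition the set of attainable laws converges to the solution set of an explicit submartingale problem. For nonexpansive fast subsystems and bounded Lipschitz slow coefficients, we deduce that a limit also exists when the fast equation contains a drift of order one depending on all the variables.

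**Key words.** singular perturbations, controlled diffusions, occupational measures, nonergodic averaging, submartingale problems

**AMS subject classifications.** 34E15, 34C29, 93C70, 93E20

## 1. Introduction

In this paper we give a necessary and sufficient condition for averaging of a singularly perturbed CSDE whose fast motion may never forget its initial state, and we identify the averaged system. The fast coefficients do not depend on the slow state, the fast motion has a moment bounded in time, and the slow coefficients are bounded. By averaging we mean locally uniform convergence of the optimal values for all slow subsystems. The condition is that the LOMS exist locally uniformly in the initial state.

The starting point is the work of Borkar and Gaitsgory [6]. They characterized the existence of a LOMS common to all initial states. Under their strong approximation condition, they showed that the slow motions are approximated by a system whose controls range freely over this set. If the LOMS depends on the initial state, that description can fail, because the use of one stationary regime may make another inaccessible. The limit then needs an additional state variable. We construct it from the functions that are submartingales under every control. It can make instantaneous irreversible moves, and it can also move as a martingale chosen by the controller.

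The general averaging theorems for controlled diffusions known to us assume some form of ergodicity; see [1], [3], [6], [7], [17]. Several of them let the fast coefficients depend on a diffusing slow state, which we do not. Without ergodicity, results are available for finite Markov chains with several classes [11], [24], and for deterministic systems that have smooth first integrals and are ergodic on each level set [14]. Closest to our setting is the work of Quincampoix and Sedrakyan [21]. They related the slow motions of a deterministic, weakly coupled, nonexpansive system to averaged dynamics depending on the initial fast state. For linear semigroups, Kurtz [16] showed that a mean ergodic projection can replace the invariant measure. Our main theorem may be viewed as a controlled counterpart of that result.

For the fast subsystem alone, long run average values depending on the initial state were studied in [8], [9], [10], [20], [22]. Theorem 3.1 adapts ideas of these papers and is preparatory. The new results are Theorems 4.1 and 5.1. Their proofs use weak convergence arguments as in [17], the upper limits of Barles and Perthame [4], Krylov's shaking of coefficients [15], and an upwind approximation of drift by jumps as in [18]. The main new step is Lemma 7.4, in which the upper limit of the value functions is projected by means of the LOMS and is shown to give a subsolution on each class of fast states.

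Section 2 fixes the notation, and section 3 treats the LOMS. The averaged system and the main theorem are in section 4, and the application to nonexpansive systems is in section 5. The proofs occupy sections 6, 7, and 8.

## 2. Preliminaries

We write $\langle f,\mu\rangle=\int f\,d\mu$. On the finite nonnegative measures over a complete separable metric space, $\rho$ is the bounded Lipschitz metric, which metrizes weak convergence, and $\rho_H$ is the corresponding Hausdorff semimetric. The letter $C$ denotes constants that may change from line to line.

The *associated system* is the CSDE
$$dy(\tau)=a(u(\tau),y(\tau))\,d\tau+b(u(\tau),y(\tau))\,dW(\tau),\qquad y(0)=y_0\in R^m, \tag{2.1}$$
where:

- $U$ is a compact metric space;
- $a:U\times R^m\to R^m$ and $b:U\times R^m\to R^{m\times m}$ are continuous, and Lipschitz in $y$ uniformly in $u$;
- an *admissible control* consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ of the filtration, and a predictable $U$-valued process $u(\cdot)$.

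The probability space is part of the control. Hence one may randomize at time zero, and all sets of attainable laws below are convex. The following assumption, taken from [6], is in force throughout.

*Assumption 1.* There are $\alpha,c_1>0$ such that $E|y(\tau)|^\alpha\le c_1(1+|y_0|^\alpha)$ for all $y_0$, all $\tau\ge0$, and all admissible controls.

Let $Lf=a^T\nabla f+\frac12\operatorname{tr}(bb^T\nabla^2f)$ and
$$D=\{\mu\in\mathcal P(U\times R^m):\ \langle Lf,\mu\rangle=0\ \ \forall f\in C_c^\infty(R^m)\}.$$
Denote by $\mathcal M(S,y_0)$ the set of the expected occupational measures $E[S^{-1}\int_0^S\delta_{(u(\tau),y(\tau))}d\tau]$ generated by admissible controls. By Assumption 1, these measures form a tight family when $y_0$ ranges over a bounded set and $S>0$. For $f\in C_b(U\times R^m)$, put
$$v_Sf(y)=\inf_{\mu\in\mathcal M(S,y)}\langle f,\mu\rangle .$$
This function is continuous in $(S,y)$.

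We use three standard facts.

**(F1)** *Dynamic programming* [12], [13]. Given the past at a bounded stopping time, the continuation of an admissible control and its solution is an admissible pair starting from the current state. For bounded continuous costs, the optimal value is at most the expected cost incurred up to such a time, under any admissible control, plus the expected optimal value of the remaining problem. This also holds for the systems with jumps in section 4.

**(F2)** *Stationary solutions.* Each $\mu\in D$ is the marginal distribution of a stationary relaxed solution of (2.1) [5], [23], and relaxation does not change finite horizon optimal values [12]. Conditioning this solution on its initial state gives
$$\langle v_Sf,\mu\rangle\le\langle f,\mu\rangle\qquad\forall\mu\in D. \tag{2.2}$$

**(F3)** *Fatou's lemma for varying measures.* Let finite measures $P_k$ converge weakly to $P$. Let $H_k,H$ be uniformly bounded Borel functions with $\limsup H_k(\xi_k)\le H(\xi)$ whenever $\xi_k\to\xi$. Then $\limsup\langle H_k,P_k\rangle\le\langle H,P\rangle$. This follows from Skorokhod's representation.

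Recall also that if $q_{\epsilon_k}(y_k)\to q(y)$ for all sequences $\epsilon_k\to0$ and $y_k\to y$, then $q$ is continuous and $q_\epsilon\to q$ locally uniformly.

## 3. Limit occupational measures sets depending on the initial state

**Definition.** *The LOMS of (2.1) exist locally uniformly if for every $y$ there is a compact set $\mathcal M(y)\subset\mathcal P(U\times R^m)$ such that*
$$\rho_H(\mathcal M(S_k,y_k),\mathcal M(y))\to0\quad\text{whenever } S_k\to\infty,\ y_k\to y .$$

Let $K$ be the set of $\varphi\in C_b(R^m)$ such that
$$\varphi(y_0)\le E\varphi(y(\tau))$$
for all $y_0$, all $\tau\ge0$, and all admissible controls. By (F1), $\varphi(y(\cdot))$ is then a submartingale under every control. The set $K$ is a convex cone containing the constants. By Jensen's inequality, $(\varphi-c)^+\in K$ for $\varphi\in K$ and $c\in R$.

**Theorem 3.1.** *Under Assumption 1 the following are equivalent.*

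(i) *The LOMS exist locally uniformly.*

(ii) *For each $f\in C_b(U\times R^m)$, $v_Sf$ converges locally uniformly as $S\to\infty$.*

(iii) *For each such $f$, the family $\{v_Sf\}_{S\ge1}$ is equicontinuous on bounded sets.*

*In this case*
$$\mathcal M(y)=\{\mu\in D:\ \langle\varphi,\mu\rangle\ge\varphi(y)\ \ \forall\varphi\in K\}, \tag{3.1}$$
*and the function $\Lambda f(y)=\min_{\mu\in\mathcal M(y)}\langle f,\mu\rangle=\lim_{S\to\infty}v_Sf(y)$ belongs to $K$.*

**Corollary 3.2.** *Let Assumption 1 hold. Suppose that any two solutions of (2.1) with the same control and Brownian motion satisfy $E|y(\tau)-y'(\tau)|\le C|y_0-y_0'|$ for all $\tau\ge 0$. Then the LOMS exist locally uniformly.*

Both statements are proved in section 6.

Call $y$ and $y'$ equivalent if $\varphi(y)=\varphi(y')$ for all $\varphi\in K$. The equivalence classes are closed sets, and we call them simply *classes*. For a class $x$, let
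$$D(x)=\{\mu\in D:\ \mu(U\times x)=1\},\qquad D_0=\bigcup_xD(x).$$
Fix a countable set $K_0\subset K$ that is dense for locally uniform convergence. A measure $\mu\in D$ lies in $D_0$ if and only if every $\varphi\in K_0$ has zero variance under $\mu$. If the LOMS exist locally uniformly, then (3.1) gives
$$D(x)\subset\mathcal M(y)\qquad\forall y\in x. \tag{3.2}$$
In that case $D(x)$ is convex and compact, though it may be empty.

## 4. Averaging of singularly perturbed controlled stochastic differential equations

On an interval $[0,T]$, consider the system
$$\begin{aligned}dy(t)={}&\frac1\epsilon a(u(t),y(t))\,dt+\frac1{\sqrt\epsilon}b(u(t),y(t))\,dB_1(t)\\&+\sum_{j=1}^l\int_0^{\bar\lambda}\big(J_j(y(t-))-y(t-)\big)1_{\{r\le\lambda_j(u(t),y(t-),z(t))\}}N_j(dt,dr),\end{aligned}\tag{4.1}$$
$$dz(t)=g(u(t),y(t),z(t))\,dt+\sigma(u(t),y(t),z(t))\,dB_2(t), \tag{4.2}$$
with $y(0)=y_0$ and $z(0)=z_0\in R^n$, where:

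- $g$, $\sigma$, and $\lambda_j$ are bounded and continuous, and Lipschitz in $z$ uniformly in $(u,y)$, with $0\le\lambda_j\le\bar\lambda$;
- the maps $J_j:R^m\to R^m$ are Lipschitz;
- $B_1,B_2$ are Brownian motions and the $N_j$ are Poisson random measures with Lebesgue intensity; they are mutually independent and adapted, and their increments after $t$ are jointly independent of $\mathcal F_t$;
- $u(\cdot)$ is predictable, and the probability space is again part of the control.

Thus the fast state jumps from $y$ to $J_j(y)$ at rate $\lambda_j$. The jumps model weak interactions between classes and may be absent. We call $(n,g,\sigma,\lambda_j,J_j)$ the *slow data*. For a function $F(y,z)$ that is twice differentiable in $z$, set
$$\mathcal AF=g^T\nabla_zF+\tfrac12\operatorname{tr}(\sigma\sigma^T\nabla_z^2F),\qquad \mathcal BF=\mathcal AF+\sum_j\lambda_j\,[F(J_j(y),z)-F(y,z)].$$

Let $\mathcal X$ be the space of pairs $(\nu,z(\cdot))$, where $\nu=dt\,\mu(t)(du,dy)$ is a measure on $[0,T]\times U\times R^m$ with Lebesgue first marginal and $z(\cdot)\in C([0,T];R^n)$. With the sum of $\rho$ and the uniform metric, $\mathcal X$ is complete and separable. A solution of (4.1), (4.2) defines a random element of $\mathcal X$ through $\mu(t)=\delta_{(u(t),y(t))}$. Let $\mathcal R_\epsilon(y_0,z_0)$ be the set of laws of these elements. For a bounded Lipschitz function $G$, put
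$$G_\epsilon^*(y_0,z_0)=\inf_{u(\cdot)}EG(z(T)).$$

**Definition.** *A solution of the averaged system starting from $(y_0,z_0)$ is a pair $(\mu(\cdot),z(\cdot))$, progressively measurable on some filtered probability space, with $z(\cdot)$ continuous and $z(0)=z_0$, such that for some set $\mathbb T\subset(0,T)$ of full measure:*

(A) *$\mu(t)\in D_0$ almost surely for each $t\in\mathbb T$;*

(B) *for every $\varphi\in K$ and every nonnegative $\psi\in C_b^2(R^n)$, the process given by $Z(0)=\varphi(y_0)\psi(z_0)$ and*
$$Z(t)=\langle\varphi,\mu(t)\rangle\,\psi(z(t))-\int_0^t\langle\mathcal B(\varphi\psi)(\cdot,z(s)),\mu(s)\rangle\,ds,\qquad t\in\mathbb T, \tag{4.3}$$
*is a submartingale on $\{0\}\cup\mathbb T$.*

*The set of laws on $\mathcal X$ of such solutions is denoted by $\mathcal R_0(y_0,z_0)$.*

For $\varphi=\pm1$, condition (B) is the martingale problem for
$$dz=\langle g(\cdot,z),\mu(t)\rangle\,dt+\langle\sigma\sigma^T(\cdot,z),\mu(t)\rangle^{1/2}dB. \tag{4.4}$$
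The class carrying $\mu(t)$ is the additional state variable. The choice $\psi=1$ restricts its motion, and the products restrict its correlation with $z(\cdot)$.

**Theorem 4.1.** *Under Assumption 1 the following are equivalent.*

(i) *The LOMS of (2.1) exist locally uniformly.*

(ii) *For all slow data and all $T$, the sets $\mathcal R_0(y_0,z_0)$ are nonempty, convex, and compact, and*
$$\rho_H\big(\mathcal R_{\epsilon_k}(y_0^k,z_0^k),\mathcal R_0(y_0,z_0)\big)\to0$$
*whenever*
$$\epsilon_k\to0,\qquad (y_0^k,z_0^k)\to(y_0,z_0). \tag{4.5}$$

(iii) *For all slow data, all $T$, and all bounded Lipschitz $G$, the functions $G_\epsilon^*$ converge locally uniformly as $\epsilon\to0$.*

*In this case, for every $\Gamma\in C_b(\mathcal X)$, locally uniformly in $(y_0,z_0)$,*
$$\lim_{\epsilon\to0}\ \inf_{P\in\mathcal R_\epsilon(y_0,z_0)}\langle\Gamma,P\rangle=\min_{P\in\mathcal R_0(y_0,z_0)}\langle\Gamma,P\rangle. \tag{4.6}$$

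The proof is in section 7. Its substance is the implication from (i) to (ii).

*Remark 1.* Suppose that (i) holds with $\mathcal M(y)=\mathcal M$ independent of $y$. Letting $S\to\infty$ in (2.2) shows that $D\subset\mathcal M$, so $D=\mathcal M$. By (3.1), each $\varphi\in K$ equals $\sup\varphi$ almost everywhere under each $\mu\in D$. Hence $D_0=D$, and (B) reduces to (4.4). This is the averaged system of [6]. The approximation in [6] is in mean square and allows coefficients of linear growth. Ours is in law and uses bounded coefficients, but $\sigma$ may depend on $(u,y)$ and $b$ on $u$.

In the following examples $m=1$ and there are no jumps.

*Example 1 (irreversible moves).* Let $U=[0,1]$, $a=-uy$, $b=0$, and $y_0>0$. Corollary 3.2 applies. The cone $K$ consists of the bounded continuous functions that do not increase as $y$ moves away from $0$, and the classes are points. Condition (B) forces the point carrying $\mu(t)$ to be nonincreasing in $[0,y_0]$. If $\sigma=0$ and $g=y$ on $[0,y_0]$, all limit trajectories $z(\cdot)$ are therefore concave. Controls ranging freely over $\mathcal M(y_0)$ would instead produce every trajectory with $0\le\dot z\le y_0$.

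*Example 2 (martingale moves).* Let $U=[0,1]$, $a=0$, and $b=u\,(y(1-y))^+$. The difference of two solutions with the same control is a bounded martingale of constant sign, so Corollary 3.2 applies. The cone $K$ consists of the bounded continuous functions that are convex on $[0,1]$. Take $\sigma=0$ and $y_0\in(0,1)$. In the averaged system the controller chooses an arbitrary $[0,1]$-valued martingale $y(t)$ with mean $y_0$. The measure $\mu(t)$ is carried by $U\times\{y(t)\}$, with $u=0$ while $0<y(t)<1$.

*Example 3 (pointwise existence is not enough).* Let $U$ be a point, $a=-y(1-y^2)^+$, and $b=(1-y^2)^+$. Inside $(-1,1)$ the solution is the hyperbolic tangent of a Brownian motion. The expected occupational measure converges from every $y_0$: to $\frac12(\delta_{-1}+\delta_1)$ if $|y_0|<1$, and to $\delta_{y_0}$ otherwise. Functions in $K$ are constant on $[-1,1]$. Take $y_0=z_0=0$, $T=1$, $\sigma=0$, and $g=y$ on $[-1,1]$. The averaged system admits $z(t)=t$, whereas the true limit of $z(1)$ has the arcsine law on $[-1,1]$.

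## 5. Application to nonexpansive systems with a slow drift in the fast equation

We now replace (4.1) by
$$dy(t)=\Big[\frac1\epsilon a(u(t),y(t))+c(u(t),y(t),z(t))\Big]dt+\frac1{\sqrt\epsilon}b(u(t),y(t))\,dB_1(t). \tag{5.1}$$
The drift $c$ can carry the state from one class to another, so it cannot be neglected. When $c$ does not depend on $z$, (5.1) is a stochastic version of the systems in [14], which have no prescribed splitting into slow and fast variables. Instead of smooth first integrals, we assume a nonexpansivity condition of the type used in [9], [20].

*Assumption 2.* There is a function $\Phi$ on $R^m$, positive and $C^2$ away from the origin, with $\Phi(sv)=s^2\Phi(v)$ for $s\ge0$, such that for all $u$ and all $y\ne y'$,
$$\nabla\Phi(y-y')^T\Delta a+\tfrac12\operatorname{tr}\big(\Delta b\,\Delta b^T\,\nabla^2\Phi(y-y')\big)\le0 .$$
Here $\Delta a=a(u,y)-a(u,y')$ and $\Delta b=b(u,y)-b(u,y')$.

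Let $\mathcal Q_\epsilon(y_0,z_0)$ be the set of laws on $\mathcal X$ generated by (5.1), (4.2). For $\delta\in(0,1)$, let $\mathcal R_\epsilon^\delta$ and $\mathcal R_0^\delta$ be the sets of section 4 for the $2m$ jumps
$$J_{i,\pm}(y)=y\pm\delta e_i,\qquad \lambda_{i,\pm}=\delta^{-1}(e_i^Tc)^\pm, \tag{5.2}$$
where $e_1,\dots,e_m$ are the coordinate vectors.

**Theorem 5.1.** *Let Assumptions 1 and 2 hold. Let $c,g,\sigma$ be bounded and continuous, and Lipschitz in $(y,z)$ uniformly in $u$. Then there are convex compact sets $\mathcal Q_0(y_0,z_0)$ such that, under (4.5),*
$$\rho_H\big(\mathcal Q_{\epsilon_k}(y_0^k,z_0^k),\mathcal Q_0(y_0,z_0)\big)\to0 .$$
*They are determined by the estimate*
$$\rho_H\big(\mathcal Q_0(y_0,z_0),\mathcal R_0^\delta(y_0,z_0)\big)\le C\sqrt\delta, \tag{5.3}$$
*where $C$ does not depend on $\delta,y_0,z_0$. In particular, (4.6) holds with $\mathcal Q$ in place of $\mathcal R$.*

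The proof is in section 8.

*Remark 2.* The basic case of Assumption 2 is $\Phi(v)=|v|^2$. Other choices allow a slow variable without noise to enter the fast drift at order $1/\epsilon$. Let $y=(y_1,y_2)$ and $a=(a_1,0)$, and let the noise act only on $y_1$, with $b$ independent of $y$. Suppose that
$$(y_1-y_1')^T\Delta a_1\le-\beta|y_1-y_1'|^2+\beta M|y_1-y_1'||y_2-y_2'|,\qquad\beta>0.$$
Then Assumption 2 holds with $\Phi(v)=|v_2|^2+|v|^{-4}\big((|v_1|^2-M^2|v_2|^2)^+\big)^3$. Indeed, $\nabla_{v_1}\Phi$ is a nonnegative multiple of $v_1$ and vanishes when $|v_1|\le M|v_2|$.

## 6. Proofs for section 3

*Proof of Theorem 3.1.* If (i) holds, then $v_{S_k}f(y_k)\to\min_{\mathcal M(y)}\langle f,\cdot\rangle$ whenever $S_k\to\infty$ and $y_k\to y$. This gives (ii). Statement (iii) follows from (ii) and the continuity of $v_Sf(y)$ in $(S,y)$.

Assume (iii), and denote the right side of (3.1) by $M(y)$. This set is closed and convex. Let $v$ be a locally uniform limit of $v_{S_k}f$ with $S_k\to\infty$. By (F1), for every admissible control,
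$$v_Sf(y_0)\le Ev_Sf(y(\tau))+2\tau\|f\|_\infty/S .$$
Hence $v\in K$. Together with (2.2), this gives
$$v(y)\le\langle v,\mu\rangle\le\langle f,\mu\rangle\qquad\forall\mu\in M(y).$$

Choose $\mu_k\in\mathcal M(S_k,y)$ with $\langle f,\mu_k\rangle\to v(y)$, and let $\mu$ be a limit point. We have $\langle\varphi,\mu_k\rangle\ge\varphi(y)$ for $\varphi\in K$. By Itô's formula, $\langle Lq,\mu_k\rangle=O(1/S_k)$ for $q\in C_c^\infty$. Thus $\mu\in M(y)$, and so $v(y)=\min_{M(y)}\langle f,\cdot\rangle$. The limit does not depend on the sequence, and by the Arzelà–Ascoli theorem $v_Sf$ converges to it locally uniformly.

Now let $S_k\to\infty$ and $y_k\to y$. The sets $\mathcal M(S_k,y_k)$ lie in one compact set, so their closures are relatively compact for $\rho_H$. Every limit point is convex and compact, and gives each $f$ the same minimum as $M(y)$ does. By the separation theorem it equals $M(y)$. This proves (i) and the remaining assertions. ∎

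*Proof of Corollary 3.2.* For initial states in a bounded set, Assumption 1 makes the laws of $y(\tau)$ tight, uniformly in $\tau$ and the control. Since $f$ is bounded and uniformly continuous on compact sets, $E|f(u(\tau),y(\tau))-f(u(\tau),y'(\tau))|$ tends to zero with $|y_0-y_0'|$, with the same uniformity. This gives statement (iii) of Theorem 3.1. ∎

## 7. Proofs for section 4

The first two lemmas do not use the existence of the LOMS.

**Lemma 7.1.** *Every solution of (4.1), (4.2) satisfies $\sup_{t\le T}E|y(t)|^\alpha\le C(1+|y_0|^\alpha)$, with $C$ independent of $\epsilon$ and the control. For $\varphi\in K$ and $0\le\psi\in C_b^2(R^n)$, the process*
$$\varphi(y(t))\psi(z(t))-\int_0^t\mathcal B(\varphi\psi)(u(s),y(s),z(s))\,ds \tag{7.1}$$
*is a submartingale.*

*Proof.* Let $\{\mathcal G_t\}$ be obtained by adding the whole of $B_2,N_1,\dots,N_l$ to $\{\mathcal F_t\}$ at time zero. The process $B_1$ remains a Brownian motion, and the times of the atoms of the $N_j$ are $\mathcal G_0$-measurable. Between these times, $y(\cdot)$ is a rescaled solution of (2.1) in the filtration $\{\mathcal G_t\}$. Let $N$ be the number of atoms up to time $T$. Assumption 1 and the linear growth of the $J_j$ give
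$$E[\,|y(t)|^\alpha\mid\mathcal G_0]\le C^{1+N}(1+|y_0|^\alpha).$$
Since $N$ has a Poisson distribution, the moment bound follows.

For the same reason, the continuous process
$$X(t)=\varphi(y(t))-\sum_{s\le t}[\varphi(y(s))-\varphi(y(s-))]$$
is a $\{\mathcal G_t\}$-submartingale, bounded by $(1+2N)\|\varphi\|_\infty$. Being $\{\mathcal F_t\}$-adapted, it is also an $\{\mathcal F_t\}$-submartingale.

Let $X=X(0)+M+A$ be its Doob–Meyer decomposition in $\{\mathcal G_t\}$. For increments along a partition of $[0,t]$,
$$\Big|\sum\Delta A\,\Delta B_2\Big|\le A(T)\max|\Delta B_2|,\qquad E\Big[\Big|\sum\Delta M\,\Delta B_2\Big|^2\Bigm|\mathcal G_0\Big]\le\max|\Delta B_2|^2\,E[M(T)^2\mid\mathcal G_0].$$
Thus $\sum\Delta X\,\Delta B_2\to0$ in probability as the mesh tends to zero. In the filtration $\{\mathcal F_t\}$ this means that $[X,B_2]=0$, and hence $[X,\psi(z)]=0$. Integration by parts and compensation of the jumps now show that (7.1) equals $\int_0^t\psi(z(s))\,dX(s)$ plus a martingale. This is a submartingale because $\psi\ge0$. ∎

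**Lemma 7.2.** *Under (4.5), the set $\bigcup_k\mathcal R_{\epsilon_k}(y_0^k,z_0^k)$ is tight. Every limit point of a sequence $P_k\in\mathcal R_{\epsilon_k}(y_0^k,z_0^k)$ belongs to $\mathcal R_0(y_0,z_0)$.*

*Proof.* Tightness follows from the moment bound and the boundedness of $g$ and $\sigma$. Let $(\nu_k,z_k)$, generated by $(u_k,y_k,z_k)$, converge in law to $(\nu,z)$. Write $\nu_k=dt\,\mu_k(t)$ and $\nu=dt\,\mu(t)$.

*Condition* (A). For $f\in C_c^\infty$, Itô's formula multiplied by $\epsilon_k$ shows that $\int_0^tLf(u_k,y_k)\,ds\to0$ in $L^2$. Hence $\int_0^t\langle Lf,\mu(s)\rangle ds=0$ for all $t$, almost surely. Using a countable dense family of $f$, we obtain $\mu(t)\in D$ for almost all $(t,\omega)$.

Let $\varphi\in K_0$, normalized so that $0\le\varphi\le1$, and put $Y(t)=\varphi(y_k(t))$. By Lemma 7.1, $Y(t)+Ct$ is a submartingale. Therefore
$$\begin{aligned}E(Y(t+r)-Y(t))^2&=E[Y^2(t+r)-Y^2(t)]-2E[Y(t)(Y(t+r)-Y(t))]\\&\le E[Y^2(t+r)-Y^2(t)]+2Cr.\end{aligned}$$
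Integrate over $t\in[0,T-\delta]$, average over $r\in[0,\delta]$, and apply Jensen's inequality. This gives
$$E\int_0^{T-\delta}\Big\langle\Big(\varphi-\frac1\delta\int_t^{t+\delta}\langle\varphi,\mu_k(s)\rangle ds\Big)^2,\mu_k(t)\Big\rangle dt\le C\delta .$$
The quantity under the expectation is a bounded continuous function of $\nu_k$, so the inequality holds for $\nu$ as well. Its integrand is at least the variance of $\varphi$ under $\mu(t)$. Letting $\delta\to0$, we conclude that $\mu(t)\in D_0$ for almost all $(t,\omega)$.

Let $\mathcal H_t$ be generated by the restrictions of $\nu$ and $z$ to $[0,t]$. Take the progressive version of $\mu(t)$ given by $\lim_{i\to\infty}i\int_{t-1/i}^t\mu(s)ds$ where this limit exists, and by a fixed measure elsewhere. Let $\mathbb T$ consist of those $t\in(0,T)$ for which, almost surely, the limit exists and lies in $D_0$. This set has full measure, and (A) holds.

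*Condition* (B). Let $Z_k$ be the process (7.1) for the $k$th solution. Let $r<s<t$ with $s,t\in\mathbb T$, and let $H\ge0$ be a bounded continuous function of the restrictions to $[0,r]$. For $1/i<s-r$, Lemma 7.1 gives
$$E\Big[H(\nu_k,z_k)\Big(i\int_{t-1/i}^tZ_k(\theta)d\theta-i\int_{s-1/i}^sZ_k(\theta)d\theta\Big)\Big]\ge0.$$
The quantity under the expectation is a bounded continuous function of $(\nu_k,z_k)$. Letting $k\to\infty$ and then $i\to\infty$, we get $E[H\,(Z(t)-Z(s))]\ge0$. The $\sigma$-fields $\mathcal H_r$, $r<s$, generate $\mathcal H_s$, so $Z$ is a submartingale on $\mathbb T$.

Finally, $\mathcal H_0$ is trivial, and the same passage to the limit in $EZ_k(\theta)\ge\varphi(y_0^k)\psi(z_0^k)$ gives $EZ(t)\ge Z(0)$. ∎

In Lemmas 7.3–7.5 we assume that the LOMS exist locally uniformly. The first of them shows that an extreme measure can be realized over a whole interval of slow time while ending near the class where it started.

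**Lemma 7.3.** *Let $x$ be a class and $\mu$ an extreme point of $D(x)$. Let $\delta>0$, $\epsilon_k\to0$, and $y_0^k\to y_0\in x$. There are admissible controls $u_k$, with solutions $y_k$ of (4.1) without jumps for $\epsilon=\epsilon_k$ and $y_k(0)=y_0^k$, such that:*

(a) *the measures $dt\,\delta_{(u_k(t),y_k(t))}$ on $[0,\delta]\times U\times R^m$ converge in probability to $dt\,\mu$;*

(b) *every limit point of the laws of $y_k(\delta)$ is concentrated on $x$.*

*Proof.* By (3.2), $\mu\in\mathcal M(y_0)$. Hence there are controls on the doubled interval $[0,2\delta]$ whose expected occupational measures $\bar\mu_k\in\mathcal M(2\delta/\epsilon_k,y_0^k)$ converge to $\mu$.

Let $dt\,m(t)$ be a limit point in law of the corresponding random measures. By Lemma 7.2, $m(t)\in D$ almost everywhere. Also
$$\frac1{2\delta}E\int_0^{2\delta}m(t)\,dt=\mu .$$
Since $\mu(U\times x)=1$, it follows that $m(t)\in D(x)$ almost everywhere. The only probability measure on a compact convex set whose barycenter is a given extreme point is the point mass there (Bauer's theorem; see [19, section 1]). Thus $m(t)=\mu$ almost everywhere, which proves (a).

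Let $\varphi\in K$. The function $\tilde\varphi=(\varphi-\varphi(y_0))^+$ lies in $K$ and vanishes on $x$. By the submartingale property,
$$E\tilde\varphi(y_k(\delta))\le\frac1\delta E\int_\delta^{2\delta}\tilde\varphi(y_k(t))\,dt\le2\langle\tilde\varphi,\bar\mu_k\rangle\to0 .$$
Moreover, $E\varphi(y_k(\delta))\ge\varphi(y_0^k)\to\varphi(y_0)$. Together these give $\varphi(y_k(\delta))\to\varphi(y_0)$ in $L^1$. Applying this to all $\varphi\in K_0$ proves (b). ∎

**Lemma 7.4.** *Let $G$ be bounded and Lipschitz, and let $\eta\in(0,1)$. There is a bounded Borel function $\hat V$ on $[-1,T]\times R^m\times R^n$ with the following properties. Each $\hat V(r,\cdot,z)$ is the limit of a decreasing sequence in $K$. If $p_0$ and $p_1$ are smooth probability densities supported in $(0,\eta)$ and in $\{|e|\le\eta\}\subset R^n$, respectively, then*
$$F(t,y,z)=\iint\hat V(r,y,z')\,p_0(t-r)\,p_1(z'-z)\,dr\,dz',\qquad 0\le t<T, \tag{7.2}$$
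*satisfies*
$$\limsup_kG^*_{\epsilon_k}(y_0^k,z_0^k)\le F(0,y_0,z_0)+C\sqrt\eta\quad\text{under (4.5)}, \tag{7.3}$$
$$F(t,y,z)\le G(z)+C\sqrt{T-t+\eta}, \tag{7.4}$$
$$\langle(\partial_t+\mathcal B)F(t,\cdot,z),\mu\rangle\ge0\qquad\forall\mu\in D_0. \tag{7.5}$$
*The constant $C$ does not depend on $\eta$.*

*Proof. Step 1: shaking the coefficients.* Introduce an extra control $e(t)$ with $|e(t)|\le\eta$, and evaluate $g,\sigma,\lambda_j$ at $z-e$ instead of $z$. Let $V^\epsilon(t,y,z)$ be the infimum of $EG(z(T-t))$ for this system started at $(y,z)$. Then $V^\epsilon(T,y,z)=G(z)$ and, uniformly in $\epsilon$ and $y$,
$$\begin{gathered}|V^\epsilon(t,y,z)-V^\epsilon(t',y,z')|\le C(|t-t'|^{1/2}+|z-z'|),\\ |V^\epsilon(0,y,z)-G^*_\epsilon(y,z)|\le C\eta .\end{gathered}\tag{7.6}$$

The estimate in $t$ follows from the boundedness of $g$ and $\sigma$. For the other two, run solutions from $(y,z)$ and $(y,z')$ with the same noises and the same $u$, and with extra controls $e,e'$ such that $|z-z'|+|e(s)-e'(s)|\le d$. Their fast components coincide until the first time $\theta$ at which an atom triggers a jump in only one of them. Up to $\theta$, Gronwall's inequality bounds the $L^2$ distance between the slow components by $Cd$. Since the $\lambda_j$ are Lipschitz in $z$, it follows that $P(\theta\le T+1)\le Cd$. The two expected costs therefore differ by at most $Cd$. Taking $e'=e$, and then $z'=z$ and $e'=0$, proves (7.6).

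*Step 2: projection of the upper limit.* Define
$$\bar V(t,y,z)=\limsup_{\epsilon\to0,\ y'\to y}V^\epsilon(t,y',z),\qquad \hat V(t,y,z)=\inf_{\mu\in\mathcal M(y)}\langle\bar V(t,\cdot,z),\mu\rangle .$$
Both functions equal $G$ at $t=T$ and have the modulus (7.6) in $(t,z)$. The function $\bar V$ is upper semicontinuous in $y$.

Fix $(t,z)$, and take $f_i\in C_b(R^m)$ decreasing to $\bar V(t,\cdot,z)$. Interchanging two infima shows that $\Lambda f_i$ decreases to $\hat V(t,\cdot,z)$. By Theorem 3.1, $\Lambda f_i\in K$. In particular, $\hat V$ is upper semicontinuous and is constant in $y$ on each class $x$. We denote that value by $\hat V(t,x,z)$, and similarly for $F$.

We claim that
$$\bar V\le\hat V. \tag{7.7}$$
Let $t<T$, and choose $\epsilon_k\to0$ and $y_0^k\to y_0$ with $V^{\epsilon_k}(t,y_0^k,z)\to\bar V(t,y_0,z)$. Fix an admissible control for (2.1), with solutions $y^k(\cdot)$ from $y_0^k$ and $y(\cdot)$ from $y_0$. Use this control, rescaled, on the slow interval $[0,\epsilon_k\tau]$. A jump occurs there with probability $O(\epsilon_k)$, so (F1) and (7.6) give
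$$V^{\epsilon_k}(t,y_0^k,z)\le EV^{\epsilon_k}(t,y^k(\tau),z)+O(\sqrt{\epsilon_k}).$$
Since $y^k(\tau)\to y(\tau)$ in $L^2$, (F3) yields $\bar V(t,y_0,z)\le Ef_i(y(\tau))$. Averaging over $\tau\in[0,S]$ and minimizing over controls gives $\bar V(t,y_0,z)\le v_Sf_i(y_0)$. Letting $S\to\infty$ and then $i\to\infty$ proves (7.7).

Inequalities (7.3) and (7.4) now follow from (7.6) and (7.7).

*Step 3: an inequality on one class.* Let $\mu$ be an extreme point of $D(x)$. Let $z^\mu(\cdot)$ solve (4.4) with $\mu(t)\equiv\mu$ and $z^\mu(0)=z$. Its law is unique because the coefficients are Lipschitz. For the diffusion coefficient this follows from the inequality
$$\|(A^*A)^{1/2}-(B^*B)^{1/2}\|_{HS}\le\sqrt2\,\|A-B\|_{HS}$$
of [2], applied to the operators $\sigma^T(\cdot,z):R^n\to L^2(\mu)$. Put
$$\kappa(s)=\exp\Big(-\sum_j\int_0^s\langle\lambda_j(\cdot,z^\mu(r)),\mu\rangle\,dr\Big).$$
We claim that, for $|e|\le\eta$ and $-1\le t<t+\delta\le T$,
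$$\begin{aligned}\hat V(t,x,z+e)\le E\Big[&\kappa(\delta)\hat V(t+\delta,x,z^\mu(\delta)+e)\\&+\sum_j\int_0^\delta\kappa(s)\big\langle\lambda_j(\cdot,z^\mu(s))\,\hat V(t+s,J_j(\cdot),z^\mu(s)+e),\mu\big\rangle ds\Big].\end{aligned}\tag{7.8}$$

Fix $y_0\in x$. Choose $\epsilon_k\to0$ and $y_0^k\to y_0$ with $V^{\epsilon_k}(t,y_0^k,z+e)\to\bar V(t,y_0,z+e)$. Take $(u_k,y_k)$ from Lemma 7.3, adjoin independent $B_2$ and $N_j$, and let $z_k$ solve (4.2) with $z_k(0)=z$. Set
$$\kappa_k(s)=\exp\Big(-\sum_j\int_0^s\lambda_j(u_k,y_k,z_k)\,dr\Big).$$
Under the control $(u_k,e)$, the shaken system started at $(y_0^k,z+e)$ follows $(y_k,z_k+e)$ until its first jump. Apply (F1) at the earlier of that jump time and $\delta$, and integrate out the Poisson measures. This gives
$$\begin{aligned}V^{\epsilon_k}(t,y_0^k,z+e)\le E\Big[&\kappa_k(\delta)V^{\epsilon_k}(t+\delta,y_k(\delta),z_k(\delta)+e)\\&+\sum_j\int_0^\delta\kappa_k\,\lambda_j(u_k,y_k,z_k)\,V^{\epsilon_k}(t+s,J_j(y_k),z_k+e)\,ds\Big].\end{aligned}$$

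Let $\nu_k=ds\,\delta_{(u_k(s),y_k(s))}$. Along a subsequence, $(\nu_k,z_k,y_k(\delta))$ converges in law to $(ds\,\mu,z^\mu,y_\infty)$ with $y_\infty\in x$. Here we use Lemma 7.3, and we identify the second component by Lemma 7.2 without jumps, taking $\varphi=\pm1$.

By (7.6) and (7.7), the upper limit of $V^{\epsilon_k}$ along any convergent sequence of arguments is at most $\hat V$ at the limit. Also, $\kappa_k(\cdot)$ is a continuous function of $(\nu_k,z_k)$ in the uniform norm, and $\lambda_j\ge0$. We may therefore apply (F3), first to the integrals against $\nu_k$ and then to the expectation. It follows that $\bar V(t,y_0,z+e)$ is at most the right side of (7.8).

That right side does not depend on $y_0\in x$. Integrate over $y_0$ with respect to $\mu$. By (3.2), $\hat V(t,x,z+e)\le\langle\bar V(t,\cdot,z+e),\mu\rangle$, and (7.8) follows.

*Step 4: differentiation.* In (7.8), replace $t$ by $t-r$ and integrate against $p_0(r)p_1(e)$. The law of $(z^\mu,\kappa)$ does not depend on $(r,e)$, so (7.8) holds for $F$ with $e=0$. The function $F$ is smooth in $(t,z)$, with derivatives bounded uniformly in $y$. Itô's formula gives
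$$E\int_0^\delta\kappa(s)\,\langle(\partial_t+\mathcal B)F(t+s,\cdot,z^\mu(s)),\mu\rangle\,ds\ge0.$$
The integrand is bounded and continuous in $s$. Dividing by $\delta$ and letting $\delta\to0$ proves (7.5) for the extreme points of $D(x)$.

On $U\times x$, the function $(\partial_t+\mathcal B)F(t,\cdot,z)$ is bounded and upper semicontinuous. Indeed, $F$ and its derivatives in $(t,z)$ are constant on $x$, and the terms $\lambda_jF(t,J_j(y),z)$ are upper semicontinuous. The measures in $D(x)$ that satisfy (7.5) therefore form a closed convex set. By the Krein–Milman theorem this set is all of $D(x)$. ∎

To treat costs that depend on the whole trajectory, we add integral coordinates to the slow state. Let $h(u,y,z,w)$, with values in $R^p$, be bounded and continuous, and Lipschitz in $(z,w)$ uniformly in $(u,y)$. Append to (4.2) the equation $\dot w=h(u,y,z,w)$, $w(0)=0$. The result is again a system of the form (4.1), (4.2). Its slow state is $\zeta=(z,w)$, and its operator is $\mathcal B'=\mathcal B+h^T\nabla_w$.

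**Lemma 7.5.** *Let $(\mu(\cdot),z(\cdot))$ solve the original averaged system from $(y_0,z_0)$, and let $\dot w=\langle h(\cdot,z,w),\mu(t)\rangle$, $w(0)=0$. Let $G$ be bounded and Lipschitz on $R^{n+p}$. Under (4.5), the optimal values of the extended system satisfy*
$$\limsup_kG^*_{\epsilon_k}(y_0^k,(z_0^k,0))\le EG(z(T),w(T)).$$

*Proof.* By dominated convergence, (B) also holds when $\varphi$ is a bounded decreasing limit of functions in $K$. Fix such a $\varphi$ and a nonnegative $\psi\in C_b^2$. Write (4.3) as $Z(t)=Y(t)-\int_0^t\beta(s)ds$, where $Y(t)=\langle\varphi,\mu(t)\rangle\psi(z(t))$.

Let $\chi\ge0$ be a bounded adapted process with uniformly Lipschitz paths and nonrandom $\chi(0)$. Then, for $t\in\mathbb T$,
$$\chi(0)\varphi(y_0)\psi(z_0)\le E\Big[\chi(t)Y(t)-\int_0^t(\dot\chi Y+\chi\beta)\,ds\Big]. \tag{7.9}$$
To see this, sum by parts in $E\sum_i\chi(t_i)(Z(t_{i+1})-Z(t_i))\ge0$, where the $t_i\in\{0\}\cup\mathbb T$ partition $[0,t]$, and let the mesh tend to zero. The sums converge because a bounded submartingale is $L^1$-continuous at all but countably many times.

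Apply Lemma 7.4 to the extended system, with a product density $p_1(z,w)=p_2(z)p_3(w)$. For each $(r,z',w')$, use (7.9) with
$$\varphi=\hat V(r,\cdot,z',w'),\qquad\psi=p_2(z'-\cdot),\qquad\chi(s)=p_0(s-r)\,p_3(w'-w(s)).$$
This $\varphi$ is constant on classes. Hence (A) gives $\langle h,\mu(s)\rangle\langle\varphi,\mu(s)\rangle=\langle h\varphi,\mu(s)\rangle$ almost everywhere. Integrating (7.9) over $(r,z',w')$, we obtain
$$F(0,y_0,\zeta(0))\le E\Big[\langle F(t,\cdot,\zeta(t)),\mu(t)\rangle-\int_0^t\langle(\partial_t+\mathcal B')F(s,\cdot,\zeta(s)),\mu(s)\rangle\,ds\Big].$$
By (7.4) and (7.5), the right side is at most $EG(\zeta(t))+C\sqrt{T-t+\eta}$. Apply (7.3), let $t\uparrow T$ in $\mathbb T$, and then let $\eta\to0$. ∎

*Proof of Theorem 4.1.* Assume (i) and (4.5). By Lemma 7.2, the closures of the sets $\mathcal R_{\epsilon_k}(y_0^k,z_0^k)$ are relatively compact for $\rho_H$. Pass to a subsequence along which they converge to a compact set $\mathcal R$. This set is nonempty and convex, and $\mathcal R\subset\mathcal R_0(y_0,z_0)$ by the same lemma. Statement (ii) will follow once we show that equality holds.

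Suppose that $P\in\mathcal R_0(y_0,z_0)\setminus\mathcal R$. By the separation theorem, some $\Gamma\in C_b(\mathcal X)$ satisfies
$$\langle\Gamma,P\rangle<\min_{P'\in\mathcal R}\langle\Gamma,P'\rangle. \tag{7.10}$$
Consider the functions
$$(\nu,z)\mapsto G\Big(\int h_1(t,u,y,z(t))\,d\nu,\ \dots,\ \int h_q(t,u,y,z(t))\,d\nu\Big),$$
where $q$ is arbitrary and $G,h_1,\dots,h_q$ are bounded and Lipschitz. They form a subalgebra of $C_b(\mathcal X)$ that contains the constants, separates points, and is closed under truncation. Since $\mathcal R\cup\{P\}$ is tight, the Stone–Weierstrass theorem lets us take $\Gamma$ in (7.10) of this form.

Such a $\Gamma$ is a terminal cost for the extended system with $\dot w_0=1$ and $\dot w_i=h_i(w_0,u,y,z)$. Lemma 7.5 therefore gives
$$\min_{P'\in\mathcal R}\langle\Gamma,P'\rangle=\lim_k\ \inf_{P'\in\mathcal R_{\epsilon_k}(y_0^k,z_0^k)}\langle\Gamma,P'\rangle\le\langle\Gamma,P\rangle,$$
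which contradicts (7.10). This proves (ii).

If (ii) holds, the infima in (4.6) converge along every sequence (4.5), and hence locally uniformly. This proves (4.6) and (iii).

Finally, assume (iii) and let $f\in C_b(U\times R^m)$. Take $n=1$, $T=1$, $g=f$, $\sigma=0$, and no jumps. Let $G$ be bounded and Lipschitz with $G(z)=z$ for $|z|\le\|f\|_\infty$. Then $G_\epsilon^*(y,0)=v_{1/\epsilon}f(y)$, and (i) follows from Theorem 3.1. ∎

## 8. Proofs for section 5

*Proof of Theorem 5.1.* By homogeneity, $C^{-1}|v|^2\le\Phi(v)\le C|v|^2$, the gradient $\nabla\Phi$ is Lipschitz, and $\nabla\Phi(0)=0$. Itô's formula applies to $\Phi$ of the difference of two solutions with the same control and Brownian motion. This follows by mollifying $\Phi$, since its Hessian is bounded and the diffusion coefficient of the difference vanishes when the difference does.

For (2.1), Assumption 2 thus gives $E\Phi(y(\tau)-y'(\tau))\le\Phi(y_0-y_0')$. By Corollary 3.2, the LOMS exist locally uniformly. Theorem 4.1 therefore applies to the jumps (5.2) for each $\delta$.

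Let $(y,z)$ solve (5.1), (4.2). Let $(\tilde y,\tilde z)$ solve (4.1), (4.2) with the jumps (5.2) and with the same initial state, control, and Brownian motions. Every admissible control for either system can be used for both, after adjoining independent Poisson measures if necessary.

Put $v=y-\tilde y$ and $\tilde c=c(u,\tilde y,\tilde z)$. In the drift of $\Phi(v)$, the terms of order $1/\epsilon$ have a nonpositive sum by Assumption 2. The remaining terms are
$$\begin{aligned}&\nabla\Phi(v)^Tc(u,y,z)+\frac1\delta\sum_{i,\pm}(e_i^T\tilde c)^\pm\,[\Phi(v\mp\delta e_i)-\Phi(v)]\\&\qquad\le\nabla\Phi(v)^T(c(u,y,z)-\tilde c)+C\delta\ \le\ C(|v|^2+|z-\tilde z|^2+\delta).\end{aligned}$$
The drift of $|z-\tilde z|^2$ is at most $C(|v|^2+|z-\tilde z|^2)$. The inequalities of Gronwall and Doob give
$$\sup_{t\le T}E|y(t)-\tilde y(t)|^2+E\sup_{t\le T}|z(t)-\tilde z(t)|^2\le C\delta,$$
with $C$ independent of $\epsilon$, $\delta$, the control, and the initial state.

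The distance in $\mathcal X$ between the two trajectories is at most $\int_0^T|y-\tilde y|\,dt+\sup_t|z-\tilde z|$. Hence
$$\rho_H\big(\mathcal Q_\epsilon(y_0,z_0),\mathcal R^\delta_\epsilon(y_0,z_0)\big)\le C\sqrt\delta. \tag{8.1}$$
Compare two values $\delta,\delta'$ in (8.1) and let $\epsilon\to0$. By Theorem 4.1,
$$\rho_H\big(\mathcal R_0^\delta(y_0,z_0),\mathcal R_0^{\delta'}(y_0,z_0)\big)\le C(\sqrt\delta+\sqrt{\delta'}).$$
The nonempty compact subsets of $\mathcal P(\mathcal X)$ form a complete space for $\rho_H$. As $\delta\to0$, the sets $\mathcal R_0^\delta(y_0,z_0)$ therefore converge to a convex compact set $\mathcal Q_0(y_0,z_0)$, which satisfies (5.3).

Under (4.5), the estimates (8.1) and (5.3) together with Theorem 4.1 give
$$\limsup_k\rho_H\big(\mathcal Q_{\epsilon_k}(y_0^k,z_0^k),\mathcal Q_0(y_0,z_0)\big)\le2C\sqrt\delta .$$
Since $\delta$ is arbitrary, the sets converge. The convergence of the optimal values follows as in the proof of Theorem 4.1. ∎
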